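\documentclass[onefignum,onetabnum]{siamart190516}

\usepackage{amsfonts}
\usepackage{amsmath}

\newsiamremark{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}

\headers{Convergent schemes for hybrid systems}{Convergent schemes for hybrid systems}

\title{Characterization of convergent one-step schemes for optimal control of hybrid systems with one switching surface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper asks when a discretized optimal control problem with sliding modes has the correct optimal value in the limit. The system consists of two bounded Lipschitz vector fields with a common control, separated by one smooth surface on which repulsive sliding is uniformly excluded. Controls are piecewise constant on $N$ equal intervals, and the cost is a Lipschitz function of the final state.
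We consider one-step schemes which, to first order, form a convex combination of the two fields determined by the distance to the surface and the normal velocities. For these schemes we give a necessary and sufficient condition for the optimal values to converge on all such problems. If the scheme is insensitive to the scaling of the switching function, the condition says that, for constant fields, it locates crossings exactly and neither overshoots an attracting surface nor recedes from it.
Every Runge--Kutta scheme with a fixed number of equal steps per control interval gives wrong optimal values in the limit on one planar control-affine system, once the control range is large enough.
Smoothing with a width $\varepsilon_N\to0$, followed by exact integration, converges on all problems if and only if $N\varepsilon_N\to0$. Followed by such a Runge--Kutta scheme, it converges on all problems with convex velocity sets if and only if $N\varepsilon_N\to\infty$, and for no choice of $\varepsilon_N$ does it converge on all problems.
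\end{abstract}

\section{Introduction}

A trajectory of a system whose right-hand side jumps across a surface can cross that surface or slide along it (\cite{f88}). Direct methods of optimal control treat the jump in one of three ways. Time-stepping methods apply a Runge--Kutta scheme with fixed steps to the discontinuous equation. Smoothing methods replace the jump by a transition of small width $\varepsilon$ (\cite{sa10}, \cite{wxas19}). Methods of the third kind locate the switching times and integrate each mode separately (\cite{ps1}, \cite{ps2}, \cite{nsad22}). Pytlak and Suski (\cite{ps1}) argue for the third approach and question whether smoothing can deliver accurate optimal controls.

These approaches have been compared mainly through their derivatives. Time-stepping gives wrong gradients, whereas smoothing gives correct ones if the step is small relative to $\varepsilon$ (\cite{sa10}). Wrong gradients can produce artificial local minima (\cite{nad20}). With switch location, the gradients converge along trajectories that have finitely many regular switchings (\cite{ps1}, \cite{ps2}, \cite{nsad22}).

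A more basic question is whether the \emph{global} minimum of the discrete problem tends to the true infimum. For Euler schemes, positive results are known under one-sided Lipschitz conditions (\cite{df98}, \cite{d02}, \cite{bf17}). Imposed for each control value, such a condition forces the jump of the vector field to be normal to the surface. In the systems of \cite{ps1} the direction of the jump may depend on the control. For two fields with independent controls, Barles, Briani and Chasseigne (\cite{bbc13}) showed that the value depends on which mixtures of the fields are admitted on the surface, and they studied continuous approximations. That work is the closest in spirit to this one, but it does not classify time discretizations.

The difficulty can be seen on the system
\begin{equation}
y'=u-s,\qquad z'=us,\qquad s\in\operatorname{Sign}(y),\qquad y(0)=z(0)=0,
\label{ex}
\end{equation}
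where $\operatorname{Sign}(0)=[-1,1]$. Every solution satisfies $(z-|y|)'=s^2$, so $z(T)-|y(T)|\le T$. The implicit Euler scheme with step $h$ and controls $\frac32,-2,2,-2,\dots$ gives $y=\frac h2,-\frac h2,\frac h2,\dots$, and $z$ grows by $2h$ in every step after the first. Thus $z(T)-|y(T)|$ tends to $2T$. The scheme converges for each fixed piecewise constant control, but the optimizer can collect the error of a crossing at every step.

The aim of this paper is to determine which schemes are free of this defect. We work with one switching surface, under hypotheses (H1)--(H2) below, and on uniform grids. We assume nothing about the number or the transversality of switchings. For one-step schemes with a symbol, as defined in Section~\ref{SecProblem}, Theorem~\ref{ThMain} gives a necessary and sufficient condition for the optimal values to converge on all problems of this class. For schemes insensitive to the scaling of the switching function, exact location of the crossings of constant fields turns out to be necessary (Corollary~\ref{CorMain}). High order and stiff stability are no substitute for it: every fixed-step Runge--Kutta scheme fails on (\ref{ex}) with $|u|\le M$ and $M$ large, and on all nearby systems (Theorem~\ref{ThRK}). Theorem~\ref{ThSmooth} gives the exact conditions on the smoothing width stated in the abstract.

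Section~\ref{SecSliding} describes the system and proves two stability estimates. Section~\ref{SecProblem} introduces the control problem and the schemes. Section~\ref{SecMain} contains the characterization, and Section~\ref{SecRK} treats time-stepping and smoothing.

\section{Sliding motion and its stability}\label{SecSliding}

Fix $T>0$ and a compact metric space $U$ of control values. The field $f^1$ acts where $g(x)<0$, and $f^2$ acts where $g(x)>0$. Let $H(y)$ be $\{0\}$ for $y<0$, $[0,1]$ for $y=0$ and $\{1\}$ for $y>0$. The Filippov system is
\begin{equation}
x'=f(x,u,\alpha):=(1-\alpha)f^1(x,u)+\alpha f^2(x,u),\qquad \alpha\in H(g(x)).
\label{sys}
\end{equation}
We denote the normal velocities by $a=g_xf^1$ and $b=g_xf^2$. During sliding $a\ge0\ge b$ and $\alpha=a/(a-b)$. By a \emph{system} we always mean one that satisfies the following hypotheses.

\begin{itemize}
\item[\textbf{(H1)}] The maps $f^1,f^2:\R^n\times U\to\R^n$ are continuous, bounded, and Lipschitz in $x$ uniformly in $u$. The gradient $g_x$ is bounded and Lipschitz.
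\item[\textbf{(H2)}] There are $\rho,\delta>0$ and a positive Lipschitz function $\kappa$, with $\kappa$ and $1/\kappa$ bounded, such that
\[
a(x,u)-\kappa(x)b(x,u)\ge\delta\qquad\text{for } |g(x)|\le\rho,\ u\in U.
\]
\end{itemize}

By separation, a suitable number $\kappa$ exists at a point $x$ exactly when no convex combination of the pairs $(a,b)(x,u)$ lies in the quadrant $a\le0\le b$. So (H2) says that repulsive sliding cannot be produced, even on average. In the strip $|g|\le\rho$ it implies
\begin{equation}
\max(a,-b)\ge\delta_1:=\delta/(1+\sup\kappa).
\label{d1}
\end{equation}

We write $w_+=\max(w,0)$ and $w_-=\min(w,0)$. Constants $C$, and those implied by $O(\cdot)$, depend only on the system, $T$ and the scheme. We often use the fact that the derivative of an absolutely continuous function vanishes a.e.\ on each of its level sets.

An absolutely continuous path $x$ is an \emph{$\eta$-solution} with control $u$ and residual $e\in L^1$ if $x'=f(x,u,\alpha)+e$ for a measurable $\alpha$ with values in $[0,1]$, where $\alpha=0$ if $g(x)<-\eta$ and $\alpha=1$ if $g(x)>\eta$. Solutions of (\ref{sys}) are the case $\eta=0$, $e=0$. They exist for every measurable control (\cite{f88}). The first estimate is modelled on the $W^{1,1}$ estimate for the scalar play operator (\cite{bs96}).

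\begin{lemma}\label{LemStab}
Let $x$ be a $0$-solution with residual $e$ on $[t',t'']\subset[0,T]$, and let $\tilde x$ solve (\ref{sys}) with the same measurable control. Then
\[
\|x-\tilde x\|_\infty\le C\big(|x(t')-\tilde x(t')|+\|e\|_1\big).
\]
\end{lemma}

\begin{proof}
Put $D=x-\tilde x$, $k(t)=\kappa(\tilde x(t))$ and
\[
y=g(x)_-+k\,g(x)_+,\qquad \beta=\frac{\alpha}{\alpha+k(1-\alpha)}\in H(y).
\]
Define $\tilde y$ and $\tilde\beta$ in the same way, with the same $k$. Almost everywhere,
\[
y'=(1-\beta)a(x,u)+\beta k\,b(x,u)+k'g(x)_++O(|e|).
\]
This is clear where $g(x)\ne0$. Almost everywhere on $\{g(x)=0\}$ we have $y'=0$ and $(1-\alpha)a+\alpha b=O(|e|)$, and $(1-\beta)a+\beta kb$ is a bounded multiple of the latter expression.

Hence $Y=y-\tilde y$ satisfies
\[
Y'=-\bar\delta(t)(\beta-\tilde\beta)+O(|D|+|e|),\qquad \bar\delta=(a-kb)(\tilde x,u).
\]
If $|g(\tilde x)|>\rho$, then either $\beta=\tilde\beta$ or $|g(x)-g(\tilde x)|\ge\rho$, so $|\beta-\tilde\beta|\le C|D|$. At such times we may replace $\bar\delta$ by $\delta$, and then $\bar\delta\ge\delta$ everywhere. Since $Y(\beta-\tilde\beta)\ge0$, and $Y'=0$ a.e.\ on $\{Y=0\}$, we get
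\[
|Y|'+\delta|\beta-\tilde\beta|\le C(|D|+|e|).
\]
The map $\alpha\mapsto\beta$ is uniformly bi-Lipschitz, so $|D|'\le C_1|\beta-\tilde\beta|+C(|D|+|e|)$. Now apply Gronwall's inequality to $|D|+(C_1/\delta)|Y|$ and use $|Y|\le C|D|$.
\end{proof}

In particular, the solution $x^u$ with $x^u(0)=x_0$ is unique. The second estimate says that an uncertainty $\eta$ in the position of the surface costs $O(\eta)$ for each change of the control.

\begin{lemma}\label{LemLayer}
Let $u$ be piecewise constant with $J$ pieces, and let $x$ be an $\eta$-solution with control $u$, residual $e$ and $x(0)=x_0$. Then $\|x-x^u\|_\infty\le C(J\eta+\|e\|_1)$.
\end{lemma}

\begin{proof}
Let $\ell_0$ be a small constant. Divide $[0,T]$ into at most $CJ$ intervals of length at most $\ell_0$ on which $u$ is constant. On one of them, let $\tilde x$ be the solution with the same starting point $x_*$ as $x$, and let $D=x-\tilde x$ and $E=\int|e|$. It suffices to show that $|D|\le C(\eta+E)$ on this interval, because Lemma~\ref{LemStab} allows us to propagate these errors and add them.

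The bound is trivial if $\eta+E>\ell_0$, and it follows from Lemma~\ref{LemStab} if $|g(x)|>\eta$ throughout. Otherwise, for small $\ell_0$, both paths stay in a ball which lies in the strip $|g|\le\rho$ and on which $a$ and $b$ vary by at most $\delta_1/8$.

Suppose first that $(a-b)(x_*,u)<\delta_1/2$. By (\ref{d1}), $a$ and $b$ then have a common sign and modulus at least $\delta_1/4$ on the ball. Integrating the derivative of $g(x)$ truncated to $[-\eta,\eta]$ gives
\[
(\delta_1/4)\operatorname{meas}\{|g(x)|\le\eta\}\le2\eta+CE.
\]
So $x$ is a $0$-solution with a residual of norm $O(\eta+E)$, and Lemma~\ref{LemStab} applies.

In the remaining case $a-b\ge\delta_1/4$ on the ball. With $Y=g(x)-g(\tilde x)$ and $\gamma=(f^1-f^2)/(a-b)$ we have
\begin{align*}
Y'&=-(a-b)(\tilde x,u)\,(\alpha-\tilde\alpha)+O(|D|+|e|),\\
D'&=\gamma(\tilde x,u)\,Y'+O(|D|+|e|).
\end{align*}
If $Y>\eta$, then $g(x)>\eta$ or $g(\tilde x)<0$, so $\alpha\ge\tilde\alpha$. Likewise $Y<-\eta$ implies $\alpha\le\tilde\alpha$. Therefore $|Y(t)|\le\eta+C\int^t(|D|+|e|)$. Since $u$ is constant, $\gamma(\tilde x,u)$ is Lipschitz in time. Integration by parts gives $|D(t)|\le C(\eta+E)+C\int^t|D|$, and Gronwall's inequality completes the proof.
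\end{proof}

\begin{remark}\label{RemGamma}
Suppose that in the strip $a-b\ge\delta$ and $\gamma$ does not depend on $u$. Then the last argument works for every measurable control, and $J$ can be replaced by $1$. For such systems the errors made at the surface cannot accumulate.
\end{remark}

\section{Optimal control problem and its discretization}\label{SecProblem}

For an initial state $x_0$ and a Lipschitz function $\phi$, the optimal value is
\[
V=\inf\{\phi(x^u(T)):\ u:[0,T]\to U\text{ measurable}\}.
\]
This includes the exact penalty problems used for terminal constraints in \cite{ps1}, for any fixed penalty parameter.

Let $h=T/N$. A \emph{scheme} assigns to each system, $h$, $x$ and $u\in U$ a nonempty set of successors $x^+$. A \emph{discrete trajectory} is a sequence $x_0,\dots,x_N$ in which $x_{k+1}$ is a successor of $x_k$ for some $u_k\in U$. We identify it with its piecewise linear interpolant. Let $V_N$ be the infimum of $\phi(x_N)$ over all discrete trajectories. The scheme \emph{converges on a system} if $V_N\to V$ for all $x_0$ and $\phi$. It is \emph{convergent} if it converges on every system.

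Near the surface the natural variable is $\xi=g(x)/h$. A \emph{symbol} is a family of nonempty sets $\Theta(\xi,a,b)\subset[0,1]$, $(\xi,a,b)\in\R^3$, such that for some $R>0$
\begin{equation}
\Theta(\xi,a,b)=H(\xi)\qquad\text{if }|\xi|>R(1+|a|+|b|).
\label{local}
\end{equation}
Its elements are the fractions of a step that may be assigned to $f^2$. A scheme \emph{has the symbol} $\Theta$ if the following two conditions hold.

\begin{itemize}
\item[\textbf{(A1)}] If $x=(y,z)\in\R^2$, $g(x)=y$, and $f^1,f^2$ do not depend on $x$, then the successors are the points $x+hf(x,u,\theta)$ with $\theta\in\Theta(y/h,a(x,u),b(x,u))$.
\item[\textbf{(A2)}] For every system there is $\omega=\omega(h)\to0$ such that each successor satisfies $|x^+-x-hf(x,u,\theta)|\le h\omega$ for some $\theta\in\Theta(\xi,a,b)$ with
\[
|\xi-g(x)/h|+|a-a(x,u)|+|b-b(x,u)|\le\omega.
\]
\end{itemize}

We take $\omega\ge h$. A \emph{step} of the symbol is a quadruple $(\xi,a,b,\theta)$ with $\theta\in\Theta(\xi,a,b)$ and $\max(a,-b)>0$. It leads from $\xi$ to
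\[
\xi^+=\xi+(1-\theta)a+\theta b.
\]
It is a \emph{crossing step} if $ab>0$. Otherwise $a\ge0\ge b$, and it is a \emph{sliding step}.

The explicit Euler scheme has the symbol $H(\xi)$. The symbol of the implicit Euler scheme is given by the relation $\theta\in H(\xi^+)$. Every symbol belongs to some scheme, since the formula in (A1), with $g(x)$ in place of $y$, can be used for all systems.

The exact flow has the symbol $\Theta_*$ formed by the numbers $\int_0^1\alpha\,dt$ along solutions of
\begin{equation}
y'=(1-\alpha)a+\alpha b,\qquad\alpha\in H(y),\qquad y(0)=\xi.
\label{frozen}
\end{equation}
To check (A2) for $|g(x)|\le\rho$, append $z'=\alpha$ to the equation in (\ref{frozen}). Over one control interval, the pair $(g(x(t)),\int^t\alpha)$ is a $0$-solution of this planar system with residual $O(h)$. By Lemma~\ref{LemStab}, the mean of $\alpha$ is within $O(h)$ of $\Theta_*$, so we can take $\omega=Ch$. For $|g(x)|>\rho$ the condition is clear. It follows that (A2) holds with $\Theta_*$ for any integrator whose error over one control interval is $o(h)$, uniformly in $x$ and $u$.

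\section{Calculating the optimal value}\label{SecMain}

Let $p:\R\to[0,1]$ be measurable, equal to $0$ near $-\infty$ and equal to $1$ near $+\infty$. We call $p$ a \emph{profile} of $\Theta$ if
\begin{align}
\int_\xi^{\xi^+}p(\zeta)\,d\zeta&=\theta b&&\text{for every crossing step},\label{C}\\
\int_\xi^{\xi^+}p(\zeta)\,d\zeta&=\min(0,\xi^+-\xi)&&\text{for every sliding step}.\label{S}
\end{align}
Condition (\ref{C}) implies $\int_\xi^{\xi^+}\big((1-p)/a+p/b\big)\,d\zeta=1$. This is the exact travel time through a finely laminated layer in which the fraction $p$ of the width belongs to the second region. Condition (\ref{S}) allows a sliding step to move up only where $p=0$, and down only where $p=1$.

\begin{theorem}\label{ThMain}
A scheme with the symbol $\Theta$ is convergent if and only if $\Theta$ has a profile. More precisely:
\begin{itemize}
\item[(i)] If a scheme satisfies (A1) and is convergent, then $\Theta$ has a profile.
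\item[(ii)] If a scheme satisfies (A2) and $\Theta$ has a profile, then for every system and all large $N$ the sets of exact and of discrete trajectories from $x_0$ are within Hausdorff distance $C(h^{1/2}+\omega)$ in the uniform norm.
\end{itemize}
\end{theorem}

If a scheme is unchanged when $g$ is multiplied by a positive constant, its symbol is homogeneous of degree zero. The condition then takes a simple form.

\begin{corollary}\label{CorMain}
Let a scheme have a symbol with $\Theta(\lambda\xi,\lambda a,\lambda b)=\Theta(\xi,a,b)$ for all $\lambda>0$. The scheme is convergent if and only if $\theta\in\Theta_*(\xi,a,b)$ in every crossing step, and $\xi^+$ lies in the closed interval between $\xi$ and $0$ in every sliding step.
\end{corollary}

\begin{proof}
By homogeneity, (\ref{local}) holds for $|\xi|>R(|a|+|b|)$. Taking small $a=b>0$ in (\ref{C}) shows that the only possible profile is the indicator function of $(0,\infty)$. For this $p$, (\ref{S}) is the stated condition on sliding steps, and (\ref{C}) reads $\theta b=(\xi^+)_+-\xi_+$. The only solution in $[0,1]$ of this equation is the projection onto $[0,1]$ of $1+\xi/a$ if $a,b>0$, and of $-\xi/b$ if $a,b<0$. These are the values given by (\ref{frozen}).
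\end{proof}

Thus the exact flow is convergent, and by part (ii) so is every integrator with uniform local error $o(h)$. The implicit Euler scheme satisfies the sliding condition but not the crossing condition. The explicit Euler scheme satisfies neither.

\subsection{Necessity}

We build the profile by the classical construction of a potential from sums over closed walks.

\begin{proof}[Proof of Theorem~\ref{ThMain}(i)]
Fix a number $\kappa>0$, $\kappa\ne1$. Regard the steps with $a>\kappa b$ as edges $\xi\to\xi^+$ of a directed graph on $\R$.

Any point can be joined to any other by crossing edges. If $\kappa<1$, the pair $(a,b)=(v,v)$ with $v>0$ is allowed and moves $\xi$ up by exactly $v$, while $(-1,-B)$ with $B>1/\kappa$ moves it down by at least $1$. If $\kappa>1$, we use $(-v,-v)$ and $(B,1)$ with $B>\kappa$.

Give each crossing edge the label $(l^1,l^2)=(0,b)$, and give each sliding edge either of the labels $(0,0)$ and $(a,b)$. The \emph{cost} of an edge is $(1-\theta)l^1+\theta l^2$. We claim that every closed walk has nonnegative cost, and that the cost is zero if all its edges are crossing edges.

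To see this, precede the closed walk by a walk of crossing edges that starts at $0$. Let the finite set $U$ index the edges of the two walks, and put
\[
x=(y,z),\qquad g(x)=y,\qquad f^1=(a,l^1),\qquad f^2=(b,l^2),\qquad x_0=0.
\]
This system satisfies (H1) and (H2). Its solutions obey $z'\ge(y_+)'$ a.e. Indeed, $l^1\ge0$ and $l^2\ge b$, which settles the cases $y<0$ and $y>0$. Almost everywhere on $\{y=0\}$ we have $y'=0$, so the control is a sliding edge, and $z'=0$ for both labels. Hence $z(T)\ge y(T)_+$, with equality if there are no sliding edges.

By (A1), a discrete trajectory can follow the first walk and then repeat the closed one. Along it $y_N=O(h)$, and $z_N$ tends to $T$ times the mean cost per edge of the closed walk. Convergence for $\phi=\pm(z-y_+)$ proves the claim.

The cost of a walk of crossing edges therefore depends only on its ends. So there is a function $\psi_\kappa$ with
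\begin{equation}
\psi_\kappa(\xi^+)-\psi_\kappa(\xi)=\theta b\qquad\text{on every crossing edge}.
\label{pot}
\end{equation}
The edges with $a=b$ show that $\psi_\kappa$ is nondecreasing and $1$-Lipschitz. Those with $|a|=|b|\le1$, together with (\ref{local}), show that $\psi_\kappa'=0$ on $(-\infty,-3R)$ and $\psi_\kappa'=1$ on $(3R,\infty)$. We normalize $\psi_\kappa$ to vanish on the first of these half-lines.

Now take a sliding edge and return from $\xi^+$ to $\xi$ by crossing edges. The claim, applied with each of the two labels, gives
\[
\psi_\kappa(\xi^+)-\psi_\kappa(\xi)\le\min(0,\xi^+-\xi).
\]
The reverse inequality holds because $0\le\psi_\kappa'\le1$. Thus $\psi_\kappa'$ satisfies (\ref{C}) and (\ref{S}) for all steps with $a>\kappa b$.

It remains to compare two values $\kappa$ and $\kappa'$. For large $B$ the steps with $(a,b)=(-1,-B)$ belong to both graphs. By (\ref{pot}) they preserve $\psi_\kappa-\psi_{\kappa'}$, and they lead from any point into $(-\infty,-3R)$. Hence $\psi_\kappa=\psi_{\kappa'}$. Every step satisfies $a>\kappa b$ for all small $\kappa$ or for all large $\kappa$, so the common derivative is a profile.
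\end{proof}

\subsection{Sufficiency}

Lemma~\ref{LemLayer} gives no useful bound when the control changes at every step. We therefore rearrange the control on short blocks. Blocks of length $h^{1/2}$ are a known device for Lipschitz inclusions (\cite{g03}). Here we must also keep account of the displacement made on each side of the surface.

A continuous path $\bar x$ with $\bar x(0)=x_0$ is \emph{$(\tau,\eta)$-balanced} if every interval $[t',t'']\subset[0,T]$ of length at most $\tau$ admits a finite list of pieces $(\tau_j,u_j,\alpha_j)\in[0,\infty)\times U\times[0,1]$ with the following properties. The durations $\tau_j$ add up to $t''-t'$. The pieces are divided into groups $I_0,I_1,I_2$, with $\alpha_j=0$ in $I_1$ and $\alpha_j=1$ in $I_2$. With $v_j=f(\bar x(t'),u_j,\alpha_j)$ and $\nu_j=g_x(\bar x(t'))v_j$,
\begin{align}
\Big|\bar x(t'')-\bar x(t')-\sum_j\tau_jv_j\Big|&\le\eta,\label{B1}\\
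\Big|g(\bar x(t''))_+-g(\bar x(t'))_+-\sum_{j\in I_2}\tau_j\nu_j\Big|&\le\eta,\label{B2}\\
\sum_{j\in I_0}\tau_j|\nu_j|&\le\eta.\label{B3}
\end{align}
Finally, only $I_1$ occurs if $g(\bar x)<-\eta$ on the whole interval, and only $I_2$ occurs if $g(\bar x)>\eta$ on the whole interval.

\begin{lemma}\label{LemRearr}
Let $\tau=T/K$ with an integer $K$, and let $\tau^2\le\eta\le\tau$. If $\bar x$ is $(\tau,\eta)$-balanced, then there is a piecewise constant control $u$ with at most $CK$ pieces such that $\|\bar x-x^u\|_\infty\le C\eta/\tau$.
\end{lemma}

\begin{proof}
Divide $[0,T]$ into $K$ equal intervals. If one of them contains a time at which $|g(\bar x)|\le\eta$, cut it at one such time. This gives at most $2K$ blocks $[t',t'']$. On each block, apply Carath\'eodory's theorem for cones to the vectors $(1,v_j,|\nu_j|)$ of each group. This leaves at most $n+2$ pieces per group and preserves all the sums above.

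Run through the pieces in an order to be chosen. Let $x(t')=\bar x(t')$ and $x'=v_j+e_0$ on the $j$th piece, where the constant $e_0$ makes $x(t'')=\bar x(t'')$. By (\ref{B1}), $|e_0|(t''-t')\le\eta$, and both $x$ and $\bar x$ stay within $C\tau$ of $\bar x(t')$. The residual $x'-f(x,u_j,\alpha_j)$ thus has $L^1$ norm $O(\eta+\tau^2)=O(\eta)$ on the block.

Put $y_1=g(\bar x(t'))$ and $y_2=g(\bar x(t''))$. Let $\ell$ be the piecewise linear function with slopes $\nu_j$ and $\ell(t')=y_1$. Then $g(x)=\ell+O(\eta)$, and in particular $\ell(t'')=y_2+O(\eta)$. We want
\begin{equation}
\ell\le C\eta\ \text{ on }I_1,\qquad|\ell|\le C\eta\ \text{ on }I_0,\qquad\ell\ge-C\eta\ \text{ on }I_2.
\label{sides}
\end{equation}
Order $I_1$ by increasing slopes and $I_2$ by decreasing slopes. Then $\ell$ is convex on $I_1$ and concave on $I_2$, so for these groups it suffices to check (\ref{sides}) at the ends. This settles the blocks on which $|g(\bar x)|>\eta$ throughout.

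Every other block has $|y_1|\le\eta$ or $|y_2|\le\eta$, so it falls under one of two cases.
\begin{itemize}
\item If $y_1\le\eta$ and $y_2\ge-\eta$, use the order $I_1,I_0,I_2$. By (\ref{B2}), the increment of $\ell$ over $I_2$ is $y_2+O(\eta)$. Hence $\ell=O(\eta)$ at the start of $I_2$.
\item If $y_1\ge-\eta$ and $y_2\le\eta$, use the order $I_2,I_0,I_1$. The increment over $I_2$ is $-y_1+O(\eta)$. Hence $\ell=O(\eta)$ at the end of $I_2$.
\end{itemize}
In both cases (\ref{B3}) gives $\ell=O(\eta)$ throughout $I_0$, and (\ref{sides}) follows.

Joining the blocks, we obtain a $C\eta$-solution whose control has at most $CK$ pieces and whose residual has norm $O(K\eta)$. Lemma~\ref{LemLayer} gives $\|x-x^u\|_\infty\le CK\eta$. Moreover $\|x-\bar x\|_\infty\le C\tau\le C\eta/\tau$.
\end{proof}

Every exact trajectory $\bar x$ is $(\tau,C\tau^2)$-balanced. To see this, split $[t',t'']$ into the sets on which $g(\bar x)$ is zero, negative and positive. On each set, the mean of $(v,|g_x(\bar x(t'))v|)$, where $v=f(\bar x(t'),u(t),\alpha(t))$, is a finite convex combination of vectors of the same form. These combinations give the three groups. The bounds (\ref{B1})--(\ref{B3}) hold because $\bar x'=v+O(\tau)$, and $g(\bar x)'=0$ a.e.\ on the first set.

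Apply Lemma~\ref{LemRearr} to $\bar x$ and move the switching times of the resulting control to grid points. This changes the control on a set of measure $O(Kh)$. By Lemma~\ref{LemStab}, for all large $K$ we obtain a grid control $u$ with at most $CK$ pieces and
\begin{equation}
\|\bar x-x^u\|_\infty\le C(1/K+Kh).
\label{few}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{ThMain}(ii)]
Take $K=\lceil\sqrt N\,\rceil$ and $\tau=T/K$. By (A2) and (\ref{local}), every discrete trajectory is a $Ch$-solution with residual $O(\omega)$. Given an exact trajectory, take the control from (\ref{few}). By Lemma~\ref{LemLayer}, a discrete trajectory with this control lies within $C(1/K+Kh+\omega)\le C(h^{1/2}+\omega)$ of the exact one.

Conversely, let $\bar x$ be any discrete trajectory. We show that it is balanced. Put $\psi(\xi)=\int_{-\infty}^\xi p$, and let $(\xi,a,b,\theta)$ be the data that (A2) provides for the passage from $x_k$ to $x_{k+1}$. We divide this passage into fractions $d_0,d_1,d_2\ge0$ with sum $1$, which carry $\alpha=\alpha_F:=a/(a-b)$, $\alpha=0$ and $\alpha=1$ respectively, so that
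\begin{equation}
d_0\alpha_F+d_2=\theta,\qquad d_2b=\psi(\xi^+)-\psi(\xi).
\label{split}
\end{equation}
Terms containing $\alpha_F$ are omitted when $d_0=0$.

If $|g(x_k)|>C_0h$ with a large constant $C_0$, then $\theta\in H(g(x_k))$ and $p=\theta$ between $\xi$ and $\xi^+$. We take $d_0=0$ and $d_2=\theta$. Otherwise, for small $h$, (\ref{d1}) shows that the data form a step of the symbol. For a crossing step the same choice works, by (\ref{C}). For a sliding step we have $\xi^+-\xi=(a-b)(\alpha_F-\theta)$, and we take
\[
\begin{array}{ll}
d_2=0,\ \ d_0=\theta/\alpha_F&\text{if }\theta<\alpha_F,\\[2pt]
d_0=1&\text{if }\theta=\alpha_F,\\[2pt]
d_1=0,\ \ d_0=(1-\theta)/(1-\alpha_F)\quad&\text{if }\theta>\alpha_F.
\end{array}
\]
Then $d_2b=\min(0,\xi^+-\xi)$, and (\ref{split}) follows from (\ref{S}).

Since $\xi^+=g(x_{k+1})/h+O(\omega)$ and $\psi$ is $1$-Lipschitz, (\ref{split}) gives
\begin{equation}
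hd_2b=h\psi\big(g(x_{k+1})/h\big)-h\psi\big(g(x_k)/h\big)+O(h\omega).
\label{tele}
\end{equation}
For an interval $[t',t'']$ of length at most $\tau$, put the pieces of duration $hd_i$ into $I_i$. The pieces of the at most two incomplete passages are shortened proportionally. Let $\eta=C(\tau^2+\tau\omega+h)$. Then (\ref{B1}) follows from (A2) and the first equation in (\ref{split}). Summing (\ref{tele}) and using $h\psi(y/h)=y_++O(h)$ gives (\ref{B2}). The pieces in $I_0$ have $\nu_j=O(\tau+\omega)$, which gives (\ref{B3}). If $|g(\bar x)|>\eta$ on $[t',t'']$, then $|g(x_k)|>C_0h$ for all the passages involved, so only the required group occurs.

Thus $\bar x$ is $(\tau,\eta)$-balanced. By Lemma~\ref{LemRearr}, it lies within $C\eta/\tau\le C(h^{1/2}+\omega)$ of an exact trajectory.
\end{proof}

\section{Numerical calculation without switch location}\label{SecRK}

Let $\sigma:\R\to[0,1]$ be Lipschitz and nondecreasing, with $\sigma(-\infty)=0$, $\sigma(0)=\frac12$ and $\sigma(\infty)=1$. Put $H_\varepsilon(y)=\{\sigma(y/\varepsilon)\}$ for $\varepsilon>0$, and $H_0=H$. A Runge--Kutta scheme with real coefficients $A_{ij}$, $B_i$, where $\sum_iB_i=1$ and $c_i=\sum_jA_{ij}$, takes the form
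\begin{equation}
\begin{aligned}
X_i&=x+h\sum_jA_{ij}f(X_j,u,\alpha_j),\qquad\alpha_i\in H_\varepsilon(g(X_i)),\\
x^+&=x+h\sum_iB_if(X_i,u,\alpha_i).
\end{aligned}
\label{rk}
\end{equation}
These equations are solvable by Kakutani's theorem. As in direct transcription, every solution defines a successor. A fixed number of equal Runge--Kutta steps per control interval is again a scheme of the form (\ref{rk}).

For $a=b$, condition (\ref{C}) would require the quadrature formula $(B_i,c_i)$ to be exact across the jump. The next theorem shows that the failure of this requirement is visible on a control-affine system and survives perturbations. It allows negative weights.

\begin{theorem}\label{ThRK}
For every Runge--Kutta scheme there are $c>0$ and $\mu\in\{-1,1\}$ such that for every $\Lambda\ge0$ there are $M_0$ and $N_0$ with the following property. Let $M\ge M_0$, $U=[-M,M]$, $x=(y,z)$, $g(x)=y$, $x_0=0$ and
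\[
f^1=(u+1,-u)+r^1(x,u),\qquad f^2=(u-1,u)+r^2(x,u),
\]
where $r^1,r^2$ are as in (H1) and $|r^1|,|r^2|\le\frac12$. Then for $\phi=\mu(z-|y|)$ we have $V\ge-2T$, whereas
\[
V_N\le-cMT\qquad\text{for all }N\ge N_0\text{ and }0\le\varepsilon\le\Lambda h.
\]
\end{theorem}

\begin{proof}
Hypothesis (H2) holds with $\kappa=\delta=1$. Put $s=2\alpha-1$ and $r=(r^y,r^z)=(1-\alpha)r^1+\alpha r^2$, so that $f=(u-s,us)+r$. Along exact solutions $|y|'=sy'$ a.e. Hence $(z-|y|)'=s^2+r^z-sr^y\in[-2,2]$, and $V\ge-2T$.

Next we choose a closed walk. The function
\[
Q(q,q')=\sum_iB_i\sign\big(q+c_i(q'-q)\big)
\]
is locally constant off the finitely many lines on which one of the arguments of $\sign$ vanishes. Consider
\[
\Gamma=(q_2-q_1)Q(q_1,q_2)+(q_3-q_2)Q(q_2,q_3)+(q_1-q_3)Q(q_3,q_1)
\]
on the open set of triples for which the three pairs avoid these lines. Suppose that $\Gamma$ vanishes on this set. Differentiation in $q_2$ gives $Q(q_1,q_2)=Q(q_2,q_3)$ for almost all triples, and hence $Q(q_1,q_2)=Q(q_3,q_4)$ for almost all quadruples. This is impossible, because $Q=1$ near $(1,1)$ and $Q=-1$ near $(-1,-1)$. So we can fix a triple in this set with $\Gamma\ne0$. By scaling we may assume $|q_k|\le\frac14$. Let $\mu=-\sign\Gamma$.

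For large $M$ and any $|q|,|q'|\le\frac14$, one step of (\ref{rk}) leads from any point with $y=hMq$ to a point with $y=hMq'$. Indeed, given trial values $\alpha_j\in[0,1]$ and $|r_j|\le\frac12$, put $s_j=2\alpha_j-1$ and
\begin{align*}
u&=M(q'-q)+\sum_jB_j(s_j-r_j^y)\in[-M,M],\\
X_i&=x+h\sum_jA_{ij}\big((u-s_j,us_j)+r_j\big).
\end{align*}
Map the trial values to the product of the sets $H_\varepsilon(g(X_i))\times\{r(X_i,u,\alpha_i)\}$. This map has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which is the required step.

Go from $y=0$ to $y=hMq_1$, and then run through $q_1,q_2,q_3$ periodically. In each step of the cycle,
\[
g(X_i)/h=M\big(q+c_i(q'-q)\big)+O(1),
\]
where the $O(1)$ term is bounded in terms of the coefficients of the scheme alone. Since $\varepsilon\le\Lambda h$, we get $s_i=\sign(q+c_i(q'-q))+o(1)$ as $M\to\infty$, uniformly in $h$, $\varepsilon$, $x$ and the perturbations. Therefore
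\[
z^+-z=hM\big((q'-q)Q(q,q')+o(1)\big).
\]
For large $M$, each cycle lowers $\mu z$ by at least $hM|\Gamma|/2$. There are $\lfloor(N-1)/3\rfloor$ complete cycles. The other steps and the term $|y_N|$ contribute at most a constant times $hM$. This proves the claim with $c=|\Gamma|/7$.
\end{proof}

The nonsmooth cost is not essential. For the convex cost $\mu z+y^2$ the true value is at least $-2T-\frac14$, and the same discrete trajectories give $\limsup V_N\le-cMT$.

We now let the smoothing width vary freely with $N$. A system is called \emph{convex} if the set $\{(f^1(x,u),f^2(x,u)):u\in U\}$ is convex for every $x$. Control-affine systems with a convex set $U$ are convex.

\begin{theorem}\label{ThSmooth}
Let $\varepsilon_N>0$ and $\varepsilon_N\to0$.
\begin{itemize}
\item[(a)] Exact integration of $x'=f(x,u,\sigma(g(x)/\varepsilon_N))$ over each control interval converges on all convex systems. It converges on all systems if and only if $N\varepsilon_N\to0$.
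\item[(b)] A fixed Runge--Kutta scheme (\ref{rk}) with $\varepsilon=\varepsilon_N$ converges on all convex systems if and only if $N\varepsilon_N\to\infty$. For no sequence $\varepsilon_N$ does it converge on all systems.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\varepsilon=\varepsilon_N$. We consider paths with
\begin{equation}
x'=f\big(x,u,\sigma(g(x)/\varepsilon)\big)+e,\qquad|e|\le\omega_N\to0.
\label{sm}
\end{equation}
In (a) these are the smoothed solutions, with $\omega_N=0$. In (b) the stages lie within $O(h)$ of $x_k$. Hence, if $N\varepsilon\to\infty$, the discrete trajectories satisfy (\ref{sm}) with $\omega_N=C(h+h/\varepsilon)$. Let $\chi(\lambda)=\max(\sigma(-\lambda),1-\sigma(\lambda))$, which tends to $0$ as $\lambda\to\infty$. For each $\lambda>0$, a path (\ref{sm}) is a $\lambda\varepsilon$-solution with residual $O(\omega_N+\chi(\lambda))$.

\emph{Upper bound.} Given an exact trajectory, use the control from (\ref{few}). By Lemma~\ref{LemLayer}, the corresponding path (\ref{sm}) is within
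\[
C\big(1/K+Kh+K\lambda\varepsilon+\chi(\lambda)+\omega_N\big)
\]
of that trajectory. Letting $N\to\infty$ and then $K,\lambda\to\infty$ gives $\limsup V_N\le V$ on every system.

\emph{Lower bound on convex systems.} Fix a large integer $m$, and choose $\lambda$ with $\chi(\lambda)\le1/m$. Divide $[-\lambda\varepsilon,\lambda\varepsilon]$ into finitely many intervals $P_j$ on each of which $\sigma(\cdot/\varepsilon)$ stays within $1/m$ of a number $\alpha_j$. Their indices form the group $I_0$. The half-line below $-\lambda\varepsilon$, with $\alpha_j=0$, gives $I_1$. The half-line above $\lambda\varepsilon$, with $\alpha_j=1$, gives $I_2$.

Let $x$ satisfy (\ref{sm}), and let $[t',t'']$ have length at most $\tau$. Let $E_j$ be the set of times in it at which $g(x)\in P_j$, and let $\tau_j$ be the measure of $E_j$. If $\tau_j>0$, convexity gives $u_j\in U$ such that $(f^1,f^2)(x(t'),u_j)$ is the mean of $(f^1,f^2)(x(t'),u(t))$ over $E_j$. Up to errors $O(\tau_j(\tau+\omega_N+1/m))$, we then have
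\[
\tau_jv_j=\int_{E_j}x'\,dt,\qquad\tau_j\nu_j=\int_{E_j}g(x)'\,dt.
\]
The last integral is the increment of $g(x)$ truncated to $P_j$. For $j\in I_0$ its modulus is at most the length of $P_j$. For $j\in I_2$ it is the increment of $g(x)_+$ up to $O(\lambda\varepsilon)$. So $x$ is $(\tau,\eta)$-balanced with $\eta=C(\tau^2+\tau\omega_N+\tau/m+\lambda\varepsilon)$. For small $\tau=T/K$ and large $N$, Lemma~\ref{LemRearr} places it within $C(\tau+\omega_N+1/m+\lambda\varepsilon/\tau)$ of an exact trajectory. Letting $N\to\infty$ and then $K,m\to\infty$ gives $\liminf V_N\ge V$. This proves the positive assertions about convex systems in (a) and (b).

\emph{The rest of (a).} Suppose that $N\varepsilon\to0$, and take $\lambda=(N\varepsilon)^{-1/2}$. By Lemma~\ref{LemLayer} with $J=N$, the smoothed solution for any grid control $u$ is within $C(N\lambda\varepsilon+\chi(\lambda))\to0$ of $x^u$. Together with the upper bound, this gives $V_N\to V$.

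For the converse, take (\ref{ex}) with $U=\{-\frac12,\frac12\}$ and $\phi=z$. Every exact solution has $y=0$ and $s=u$, so $V=T/4$. In the smoothed system $s=2\sigma(y/\varepsilon)-1$, and the set $\{|s|\le\frac12\}$ is invariant. Hence $uy'=\frac12|y'|$ and
\[
z'=u^2-uy'=\tfrac14-\tfrac12|y'|.
\]
Let the control alternate between $\frac12$ and $-\frac12$ on successive intervals. Let $W$ be the variation of $y$ over two successive intervals, and let $L$ be a Lipschitz constant of $2\sigma$. On these intervals $|y'|$ equals $\frac12-s$ and $\frac12+s$ respectively, and $s$ oscillates by at most $LW/\varepsilon$. So $W\ge h-hLW/\varepsilon$, which gives
\[
V-V_N\ge\frac12\Big\lfloor\frac N2\Big\rfloor\frac{h}{1+Lh/\varepsilon}.
\]
The right-hand side tends to zero only if $N\varepsilon\to0$.

\emph{The rest of (b).} If $N\varepsilon$ does not tend to infinity, then $\varepsilon\le\Lambda h$ along a subsequence for some $\Lambda$. Theorem~\ref{ThRK} with $r^1=r^2=0$ and $M>2/c$ large gives a convex system on which the scheme does not converge. If $N\varepsilon\to\infty$, use the preceding example with the same alternating control. Along (\ref{sm}), $s$ oscillates by $O(h/\varepsilon)$ over two intervals. Hence $z_N=O(h/\varepsilon+h+\omega_N)\to0$, whereas $V=T/4$.
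\end{proof}

\section{Conclusions}

For systems with one switching surface that satisfy (H1)--(H2), and for one-step schemes with a symbol, convergence of optimal values on all problems is decided by what the scheme does with two constant vector fields. The profile conditions (\ref{C})--(\ref{S}) are necessary and sufficient. If the scheme has no built-in length scale, they require exact location of crossings. This gives a reason for switch location that is independent of the accuracy of gradients, since it applies even when the discrete problem is solved globally. For smoothing, a step much smaller than the smoothing width gives correct values on convex systems. Correct values on all systems require the width to be much smaller than the control interval, even with exact integration.

A scheme that is not convergent can still converge on particular systems, as Remark~\ref{RemGamma} shows. We have not identified the limit problems of such schemes, and we have not treated multistep schemes or intersections of several switching surfaces.

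\end{document}
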